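# Every Mirror Map Is Indispensable: Separations and Optimal Choices in Policy Mirror Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy mirror descent has essentially the same convergence guarantee for every mirror map, yet experiments suggest that the best map depends on the environment. We prove this in a strong form, for all steep and all separable maps.

For each map $h$, we construct MDPs with $O(n)$ states and horizon $n$ that Approximate Mirror Policy Optimization solves in two iterations with $h$. Every inequivalent map fails on them under every step-size schedule. With exact tabular updates it needs $\Omega(n/\log n)$ iterations. With on-policy linear regression it never earns more than an $O(1/n)$ fraction of the optimal value, although its approximation error is exponentially small.

We then identify the best map for sparse-reward search under a random-utility prior. It is the convex conjugate of the expected maximum of the utility shocks, and it matches every search algorithm up to a factor linear in the solution length. We also compute the exponential price of using another map, and the best guarantee available to a single fixed map.

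## 1 Introduction

Policy mirror descent (PMD) updates a policy by trading estimated improvement against a Bregman divergence from the current policy. The divergence is generated by a mirror map, which the user chooses. The negative entropy gives natural policy gradient, and the squared Euclidean norm gives projected Q-descent [15]. Alfano, Yuan and Rebeschini [1] extended PMD to general parameterizations through Approximate Mirror Policy Optimization (AMPO), and proved linear convergence for every mirror map.

Their theorem offers little guidance on which map to use, because the map enters only through an initial divergence. Their experiments show different speeds and error floors for different maps, and they propose matching the map to the structure of the MDP. Later work learned mirror maps from data and reported gains over the entropy [2, 16]. Two questions remain. Does the map matter once step-sizes are tuned? If it does, what determines the best one?

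In this work, we show that **no mirror map can substitute for another**. For each map $h$, there is one family of MDPs on which $h$ succeeds in two iterations and all inequivalent maps fail (Theorem 4.2). The competing maps may choose their step-sizes with full knowledge of the MDP. The separation is nearly as large as possible for exact tabular updates, exponential for sampled regression, and permanent for population regression. Consequently, every ranking of finitely many maps occurs in some environment (Corollary 4.3). To the best of our knowledge, these are the first separations that apply to arbitrary pairs of mirror maps.

We answer the second question for deterministic search with a dense shaping reward and a hidden solution. There, the mirror map acts as a model of the errors in the shaping reward. With the matching map, AMPO competes with every search algorithm (Theorem 4.4). When the reward depends only on the step and the action, a mismatched map pays an exponential factor whose rate is a Kullback–Leibler divergence (Proposition 4.5). On such tasks, the log-barrier is within a quasi-polynomial of the best symmetric map, and no fixed map does better (Theorem 4.6).

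The main technical step is Lemma 4.1, which builds a small MDP that recognizes the mirror map being used to optimize it. Appendix A discusses related work.

## 2 Preliminaries

Let $(\mathcal S,\mathcal A,P,r,\gamma,\mu)$ be a finite discounted MDP with rewards in $[0,1]$, actions $\mathcal A=\{1,\dots,|\mathcal A|\}$, $|\mathcal A|\ge2$, and horizon $H=1/(1-\gamma)$. We write $V^\pi$, $Q^\pi$ and $d^\pi_\mu$ for the value function, the Q-function and the discounted state distribution. A subscript $s$ denotes the vector of values at state $s$. Let $u$ be the uniform distribution on $\mathcal A$, and let $\iota$ be the indicator vector of action 1.

### 2.1 Mirror maps and AMPO

Throughout, a *mirror map* is a closed convex function $h$ on the simplex $\Delta(\mathcal A)$ of one of two kinds.

- **Steep.** On the relative interior, $h$ is finite, differentiable and strictly convex. Its gradient along the simplex diverges at the boundary.
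- **Separable.** We have $h(p)=\sum_a\psi(p_a)$, where $\psi$ is strictly convex and $C^1$ on $[0,1]$.

Together these include the $\omega$-potential maps of [1], all Tsallis entropies and the log-barrier. Two maps are *equivalent*, written $h'\sim h$, if $h'$ is a positive multiple of $h$ plus an affine function. Equivalent maps give the same iterates after rescaling the step-sizes.

Let $\mathcal D_h$ be the Bregman divergence. AMPO starts from $\pi^0_s=u$ and fits $f^{t+1}$ to $Q^t+\eta_t^{-1}\nabla h(\pi^t)$ by least squares. In terms of the *critic* $q^t=f^{t+1}-\eta_t^{-1}\nabla h(\pi^t)$, its update is

$$\pi^{t+1}_s=\operatorname*{argmax}_{p\in\Delta(\mathcal A)}\ \eta_t\langle q^t_s,p\rangle-\mathcal D_h(p,\pi^t_s).\tag{1}$$

Comparing objective values gives, for every $p\in\Delta(\mathcal A)$,

$$\langle q^t_s,\pi^{t+1}_s-\pi^t_s\rangle\ge0,\qquad \langle q^t_s,p-\pi^{t+1}_s\rangle\le \mathcal D_h(p,\pi^t_s)/\eta_t.\tag{2}$$

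We consider three settings.

- **(C1) Exact tabular updates.** Here $q^t=Q^t$.
- **(C2) Population regression.** The function class is linear and consists of the functions that are constant on the cells of a partition of $\mathcal S$. The regression is solved under $v^t=d^t_\mu\times u$. Thus $q^t$ is the $v^t$-average of $Q^t$ for each cell and action.
- **(C3) Sampled regression.** The same regression uses $B$ fresh samples from $v^t$ per iteration. Each carries an unbiased estimate of $Q^t$ in $[0,H]$, such as $H$ times the reward at a geometric time. Thus $q^t$ consists of sample means.

Step-sizes are arbitrary positive numbers. They may depend on the MDP and on all samples drawn so far.

## 3 Recognizing a mirror map

We describe a mirror map by how it responds to a fixed vector of action values.

**Definition 3.1.** For $z\in\mathbb R^{\mathcal A}$, let

$$G_h(z)=\max_{p\in\Delta(\mathcal A)}\ \langle z,p\rangle-\mathcal D_h(p,u).$$

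The unique maximizer $\Gamma_h(z)=\nabla G_h(z)$ is the *response* of $h$. It is continuous and does not change when a constant is added to $z$. The *profile* of $h$ is

$$\Phi_h(\tau,y)=\langle y,\Gamma_h(\tau y)\rangle\quad(0\le\tau<\infty),\qquad \Phi_h(\infty,y)=\max_a y_a.$$

The response of the negative entropy is the softmax. In general, the response describes the iterates of AMPO as follows.

**Lemma 3.2.** *If $h$ is steep, then $\pi^t_s=\Gamma_h(\sum_{l<t}\eta_lq^l_s)$. The same holds for separable $h$ if $q^0_s,\dots,q^{t-1}_s$ are all non-decreasing in one common ordering of the actions.*

Fix a sequence $(\theta_j,y_j)_{j\ge1}$ that is dense in $[1,\infty)\times[0,1]^{\mathcal A}$, where each $y_j$ has distinct entries. Define

$$\operatorname{sep}(h',h)=\inf_{\tau\in[0,\infty]}\sum_{j\ge1}2^{-j}\big(\Phi_{h'}(\tau\theta_j,y_j)-\Phi_h(\theta_j,y_j)\big)^2,$$

$$\rho_h(\epsilon)=\sup\big\{|\langle y,\Gamma_h(\tau(y+e))\rangle-\Phi_h(\tau,y)|:\ 0\le\tau<\infty,\ y\in[0,1]^{\mathcal A},\ \|e\|_\infty\le\epsilon\big\}.$$

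**Lemma 3.3.** *The profile is non-decreasing in $\tau$, and $\rho_h(\epsilon)\to0$ as $\epsilon\to0$. If $h'\not\sim h$, then $\operatorname{sep}(h',h)>0$.*

Both lemmas are proved in Appendix B.

### 3.1 The MDP $\mathcal M_n(h)$

Fix $h$ and a large integer $n$. Let $k$ be the largest integer at most $n$ such that:

- $L:=\max_{j\le k}\theta_j\le n$;
- for each $j\le k$, the entries of $y_j$ are more than $1/n$ apart;
- $\rho_h(1/n)\le1/(8k)$.

By Lemma 3.3, $k\to\infty$ as $n\to\infty$. Put $\bar y_j=\langle y_j,u\rangle$ and

$$\gamma=1-\frac1n,\quad \sigma_j=\frac{\theta_j}{2L},\quad \zeta=\frac{\gamma}{4Ln},\quad F_j^\star=\Phi_h(\theta_j,y_j),\quad \kappa_j=\frac{3+\bar y_j}{2}-F_j^\star.$$

Note that $\zeta\ge1/(8n^2)$ and $\kappa_j\in[1/2,2]$. Any transition probability not assigned below leads to an absorbing sink with reward zero.

**Test states.** For each $j\le k$ there are two states.

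- At $b_j$, action $a$ earns $\sigma_jy_j(a)$.
- At $c_j$, action $a$ earns $\sigma_j(1+\bar y_j/2)y_j(a)$ and leads to $b_j$ with probability $(1-y_j(a))/(2\gamma)$.

**Lock states.** Each level $i\le n$ has an on-track state $x_i$ and an off-track state $\bar x_i$. Let $x_{n+1}$ be an absorbing goal with reward 1, and let $\bar x_{n+1}$ be the sink. The following rules apply at both states of level $i$.

- Action 1 earns $\zeta/k$. Every other action earns $\zeta\sum_{j\le k}2^{-j}(F_j^\star)^2/2$.
- With probability $\gamma$, the process advances. It moves to $x_{i+1}$ if action 1 was taken at $x_i$, and to $\bar x_{i+1}$ otherwise.
- With probability $1/n$, it exits. Given an exit, action 1 leads to $c_j$ with probability $2^{-j}/(2\theta_j)$. Every other action leads to $b_j$ with probability $2^{-j}\kappa_j/(2\theta_j)$.

**Start distribution and features.** The distribution $\mu$ puts mass $1/2$ on $x_1$ and spreads the rest uniformly over the test states. In (C2) and (C3), the states $x_i$ and $\bar x_i$ share a cell for each $i\le n$. All other cells are singletons.

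This MDP has at most $4n+2$ states and horizon $n$. The rewards collected away from the goal total at most $3/2$. Hence, with $p_i=\pi(1\mid x_i)$,

$$0\le V^\pi(\mu)-\frac n2\gamma^{2n}\prod_{i\le n}p_i\le\frac32.\tag{3}$$

In particular, $V^\star(\mu)\ge n/32$.

For a policy $\pi$, write $F_j=\langle y_j,\pi_{b_j}\rangle$ and $F'_j=\langle y_j,\pi_{c_j}\rangle$. Let $\alpha_j=1-(F_j-\bar y_j)/2$, which lies in $[1/2,3/2]$. Then

$$Q^\pi_{b_j}=\sigma_jy_j,\qquad Q^\pi_{c_j}=\sigma_j(\alpha_jy_j+F_j/2).\tag{4}$$

Using $\alpha_jF_j+F_j/2-\kappa_jF_j=F_j^\star F_j-F_j^2/2$, we obtain

$$Q^\pi_{\bar x_i}=\text{const}+\zeta X^\pi\iota,\qquad X^\pi=\frac1k+\sum_{j\le k}2^{-j}\Big[\alpha_j(F_j'-F_j)-\frac12(F_j-F_j^\star)^2\Big].\tag{5}$$

The scalar $X^\pi$ is a signal sent from the test states to all levels at once. Its sign determines whether action 1 looks good before the goal has any influence.

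## 4 Theoretical analysis

The separation rests on the following lemma, in which $X^t=X^{\pi^t}$.

**Lemma 4.1.** *Run AMPO on $\mathcal M_n(h)$, and suppose that all critics used so far are within $n^{-4}$ of the true Q-functions at the test states.*

1. *With the map $h$, step-size $\eta_0=2L$ and $n$ large, we have $X^1\ge1/(2k)$.*
2. *With a map $h'\not\sim h$ and $n\ge n_0(h,h')$, we have $X^t\le-\operatorname{sep}(h',h)/4$, for every $t$ and every choice of step-sizes.*

The proof is in Appendix C.1.

### 4.1 Separation for general mirror maps

**Theorem 4.2.** *Let $h$ be any mirror map and consider $\mathcal M_n(h)$, where $V^\star(\mu)\ge n/32$. In (C3), let $B\ge64|\mathcal A|n^{13}$. The claims about (C3) hold with probability at least $1-2^{-n}$.*

*(a) For $n$ large, AMPO with $h$, $\eta_0=2L$ and any sufficiently large $\eta_1$ satisfies*

$$V^{\pi^2}(\mu)\ge V^\star(\mu)-2$$

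*in each of (C1), (C2) and (C3).*

*(b) Let $h'\not\sim h$ and $n\ge n_0(h,h')$. For every choice of step-sizes, AMPO with $h'$ satisfies $V^{\pi^t}(\mu)\le2$*

- *for all $t\le n/(5\log_2n)$ in (C1);*
- *for all $t$ in (C2), although $\|q^t-Q^t\|_{L_2(v^t)}^2\le n^2(3/4)^{n-1}$ throughout;*
- *for all $t\le2^n$ in (C3).*

The family depends only on $h$, so one family defeats every competitor. Since there are uncountably many inequivalent maps, no finite or countable collection of them solves everything that some map solves.

In (C1), the gap is optimal up to logarithmic factors. With large step-sizes, every map approaches policy iteration, which needs $O(n\log n)$ iterations at horizon $n$.

In (C2), the competitors satisfy the approximation assumption (A1) of [1] with exponentially small error. There is no conflict with the convergence theorem of [1], because their concentrability coefficient is exponentially large. The mirror map decides whether the algorithm ever acquires coverage.

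**Corollary 4.3.** *Let $h_1,\dots,h_m$ be pairwise inequivalent, and let $\varpi_1,\dots,\varpi_m>0$ sum to one. There is a sequence of MDPs on which, in (C2), the best ratio $V^{\pi^t}(\mu)/V^\star(\mu)$ attainable with $h_i$, over all $t$ and all step-sizes, tends to $\varpi_i$.*

**Intuition.** At the states $b_j$, all step-sizes collapse into one number, their sum. The vector $(F_j)_j$ therefore moves along a curve determined by the mirror map. Only maps equivalent to $h$ pass arbitrarily close to the target $(F_j^\star)_j$.

A linear test does not suffice, because the target may lie in the convex hull of another map's curve. The states $c_j$ supply the quadratic term in (5). They also introduce the error $F'_j-F_j$, which depends on the whole schedule. With exact critics, (4) shows that $c_j$ learns as fast as $b_j$ in the first iteration and no faster afterwards. The error thus vanishes when $h$ needs it to, and it can never help a competitor.

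**Proof idea.** The full proof is in Appendix C.

*Step 1.* With $h$, the first iteration makes the signal positive. The second switches all levels to action 1 together.

*Step 2.* With $h'$, the signal stays negative. In (C1), information about the goal then travels only $O(\log n)$ levels per iteration.

*Step 3.* In (C2) and (C3), the goal contributes exponentially little to the regression, so the negative signal prevails at every level.

### 4.2 Sample complexity for sparse-reward search

We now turn to a setting in which the best map can be computed.

A *search task* consists of a known deterministic MDP with a dense reward $r$, a start state, and a hidden solution $w\in\mathcal A^n$. An episode plays $n$ actions and reveals only whether they equal $w$. The sparse reward for solving the task is invisible until the first success. We therefore let AMPO use the exact Q-functions of $r$, and we count episodes up to that success.

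We model the dense reward as an imperfect proxy, using the dynamic random-utility model of Rust [13]. The solution is the first $n$ actions of a better-informed agent. On each visit to a state, this agent observes a fresh shock $\xi\sim\nu$ in $\mathbb R^{\mathcal A}$. It maximizes the expected discounted sum of $r(s,a)+\xi_a$.

Assume that $\nu$ is exchangeable and has a finite mean and a positive density. Define

$$G_\nu(z)=\mathbb E\max_a(z_a+\xi_a)-\mathbb E\max_a\xi_a,\qquad h_\nu(p)=\sup_z\ \langle z,p\rangle-G_\nu(z).$$

Assume also that $\nabla G_\nu$ is $\Lambda$-Lipschitz from $\ell_\infty$ to $\ell_1$. Independent Gumbel or Gaussian shocks satisfy these conditions.

**Theorem 4.4.** *The function $h_\nu$ is a steep mirror map. Let $\delta\in(0,1)$ and $T\ge3n\Lambda H^2/\delta$. Run AMPO with $h_\nu$ for $T$ iterations of step-size $1/T$, and then play $\pi^T$ until success. Let $N$ be the number of episodes played, and let $N'$ be the number used by any other algorithm, which may know $\nu$. With probability at least $1-\delta$,*

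$$N\le\frac{18(1+n\ln|\mathcal A|)}{\delta^2}\,N'.$$

The theorem holds for every deterministic MDP and every dense reward. The guarantee is relative, so both counts may be large when the shaping is uninformative.

To compare maps exactly, consider *stagewise tasks*. Their states form a path, and action $a$ at step $i$ earns $r_i(a)$. By Lemma 3.2, every iterate plays $\Gamma_h(\tau r_i)$ at step $i$, for some $\tau$ shared by all steps. One iteration can reach any $\tau>0$. Hence the best expected number of episodes, over all schedules, is

$$N_h=\inf_{\tau\ge0}\ \prod_{i\le n}\frac1{\Gamma_h(\tau r_i)(w_i)}.\tag{6}$$

**Proposition 4.5.** *Let the vectors $r_i$ be i.i.d. on a finite set of non-constant vectors, and let $w$ follow the model above. Write $\Gamma_\nu=\nabla G_\nu$. For every mirror map $h$, almost surely,*

$$\frac{\ln N_h}{n}\longrightarrow\mathbb E\big[\operatorname{Ent}(\Gamma_\nu(r_1))\big]+\inf_{\tau\ge0}\mathbb E\big[\operatorname{KL}\big(\Gamma_\nu(r_1)\,\|\,\Gamma_h(\tau r_1)\big)\big].$$

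*The second term vanishes if and only if, for some $\tau$, we have $\Gamma_h(\tau\,\cdot)=\Gamma_\nu$ on the support of $r_1$.*

A map attains the optimal exponent exactly when its response is calibrated to the probability that an action is correct. The negative entropy is the calibrated choice for Gumbel shocks. By (6), tuning a map on solved stagewise tasks is a maximum-likelihood problem.

Our last result assumes no prior. Consider stagewise tasks in which each $r_i$ has a best action that leads by at least $1/n$. Let $N^\star$ be the infimum of $N_h$ over permutation-invariant mirror maps.

**Theorem 4.6.**

1. *On every such task, the log-barrier $h(p)=-\sum_a\ln p_a$ satisfies $N_h\le2(N^\star)^{\log_2(3|\mathcal A|n^2)}$.*
2. *For every mirror map $h$, there are such tasks with $N^\star\le n^{\log_2|\mathcal A|}$ and $N_h\ge n^{(1-o(1))\log_2n}$.*
3. *For the negative entropy, there are such tasks with $N^\star\le6|\mathcal A|n^2$ and $N_h\ge(1+1/e)^{n-1}$.*

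For fixed $|\mathcal A|$, using one map for all tasks therefore costs a factor $\Theta(\log n)$ in the exponent, and the log-barrier attains this. The proofs are in Appendix D.

## 5 Conclusion

Mirror maps that share a worst-case guarantee can behave very differently on individual environments. Each one solves a family of MDPs that defeats all the others, and step-size tuning cannot close the gap. In sparse-reward search, the best map is determined by the errors of the shaping reward.

The separating MDPs are constructed for the purpose, so they do not say how large the gaps are on common benchmarks. The sampled lower bound assumes polynomially large batches. We also do not cover maps that are neither steep nor separable. Finding the best map for stochastic dynamics remains open.

## Appendix

## A Related work

**Convergence of PMD.** Xiao [15] and Alfano et al. [1] prove linear rates for general mirror maps. Johnson et al. [7] show that the rate $\gamma$ is attainable and worst-case optimal for exact PMD. These results treat all maps alike. Li and Wei [9] study how the map affects convergence of the policies at a constant step-size.

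**Comparisons between maps.** The closest result is due to Li and Lan [10]. For a truncated on-policy estimator, their sample bounds are exponential in the horizon for the entropy and polynomial for Tsallis maps. This compares upper bounds for particular maps, whereas Theorem 4.2 gives lower bounds for every pair, in both directions. Outside reinforcement learning, Gupta et al. [4] study the choice of geometry for sparse online losses. Vansover-Hager et al. [14] separate Euclidean and non-Euclidean maps by their sensitivity to initialization.

**Borrowed ideas.** Chains with a distant reward are standard hard instances [7, 8]. The duality between random utilities and convex regularizers is classical [6]. Lemma D.1 is a discrete-time counterpart of the identity between gradient flows and regularization paths in [11]. The counting argument for Theorem 4.4 comes from the theory of guessing [3]. Counting misleading steps, as in Theorem 4.6, is the idea behind limited discrepancy search [5].

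## B Deferred proofs from Section 3

### B.1 Proof of Lemma 3.2

For steep $h$, all iterates are interior. The first-order condition of (1) gives $\nabla h(\pi^{t+1}_s)=\nabla h(\pi^t_s)+\eta_tq^t_s$ up to a constant vector. Summing proves the claim.

For separable $h$, the KKT conditions say that $p=\Gamma_h(z)$ if and only if there is a $\lambda$ with

$$\psi'(p_a)=\max\{z_a+\lambda,\psi'(0)\}\quad\text{for all }a.$$

Likewise, the update $p^+$ of $p$ with critic $q$ satisfies, for some $\lambda'$,

$$\psi'(p_a^+)=\max\{\psi'(p_a)+\eta q_a+\lambda',\psi'(0)\}.\tag{7}$$

Suppose inductively that $p=\Gamma_h(z)$, where $z$ and $q$ are non-decreasing in the common ordering. Let $a$ be an action with $p_a=0$. Every $b$ with $p_b>0$ has $z_b>z_a$, and hence $q_b\ge q_a$.

If $\eta q_a+\lambda'>0$, then (7) strictly increases every positive coordinate of $p$, which is impossible. Therefore $\eta q_a+\lambda'\le0$ and $p^+_a=0$. It follows that $p^+$ satisfies the KKT conditions for $\Gamma_h(z+\eta q)$, with multiplier $\lambda+\lambda'$. ∎

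### B.2 Proof of Lemma 3.3

The profile is the derivative of the convex function $\tau\mapsto G_h(\tau y)$, so it is non-decreasing. For every interior $p$,

$$\langle y,p\rangle-\mathcal D_h(p,u)/\tau\le\Phi_h(\tau,y)\le\max_ay_a.$$

Taking $p$ near the vertices shows that $\Phi_h(\tau,y)\to\max_a y_a$ as $\tau\to\infty$, uniformly for bounded $y$. Thus $\Phi_h$ is uniformly continuous on the compact set $[0,\infty]\times[-1,2]^{\mathcal A}$. Since $\langle y,\Gamma_h(\tau(y+e))\rangle$ is within $\|e\|_\infty$ of $\Phi_h(\tau,y+e)$, we get $\rho_h(\epsilon)\to0$.

Now suppose that $\operatorname{sep}(h',h)=0$. By compactness, the infimum is attained at some $\tau\in[0,\infty]$. By density,

$$\Phi_{h'}(\tau\theta,y)=\Phi_h(\theta,y)\quad\text{for all }\theta\ge1,\ y\in[0,1]^{\mathcal A}.$$

Profiles satisfy $\theta\,\Phi(\tau\theta,y)=\Phi(\tau,\theta y)$ and commute with adding a constant to $y$. Hence $\Phi_{h'}(\tau,z)=\Phi_h(1,z)$ for every $z$. Replacing $z$ by $tz$ gives

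$$\Phi_{h'}(\tau t,z)=\Phi_h(t,z)\quad\text{for all }t>0.$$

For non-constant $z$, the right side moves from $\langle z,u\rangle$ to $\max_az_a$ as $t$ grows. This excludes $\tau=0$ and $\tau=\infty$. Integrating over $t\in[0,1]$ gives $G_{h'}(\tau z)/\tau=G_h(z)$. Taking conjugates yields $\mathcal D_{h'}(\cdot,u)=\tau\mathcal D_h(\cdot,u)$, so $h'\sim h$. ∎

## C Deferred proofs from Section 4.1

### C.1 Proof of Lemma 4.1

Fix $j\le k$ and drop it from the notation. After division by $\sigma$, the critic errors are at most $\epsilon=2n^{-3}$.

By (4), the true Q-vectors at $b$ and $c$, divided by $\sigma$, are ordered as $y$ and have gaps greater than $1/(2n)$. For large $n$, the critics preserve this order. Lemma 3.2 therefore applies at both states.

*Part 1.* Initially $\alpha=1$, and $\eta_0\sigma=\theta$. After one iteration, the policies at $b$ and $c$ both have the form $\Gamma_h(\theta(y+e))$ with $\|e\|_\infty\le\epsilon$. So $F$ and $F'$ are within $\rho_h(1/n)$ of $F^\star$. By (5),

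$$X^1\ge1/k-4\rho_h(1/n)\ge1/(2k).$$

*Part 2.* Put $\tau=\sum_{l<t}\eta_l/(2L)$, which is the same for all $j$, and put $\rho=\rho_{h'}(1/n)$. We have $\pi^t_b=\Gamma_{h'}(\tau\theta(y+e))$ with $\|e\|_\infty\le\epsilon$. Therefore

$$|F-\Phi_{h'}(\tau\theta,y)|\le\rho.\tag{8}$$

Also $\langle y+e,\pi^t_b-u\rangle\ge0$, which gives $F\ge\bar y-2\epsilon$. Hence $\alpha\in[1/2,1+\epsilon]$ at every iteration.

It follows that $\pi^t_c=\Gamma_{h'}(\tau\theta(\bar\alpha y+e'))$, where $\bar\alpha\in[1/2,1+\epsilon]$ and $\|e'\|_\infty\le\epsilon$. Let $\tilde\alpha=\min(\bar\alpha,1)$. We can write $\bar\alpha y+e'=\tilde\alpha(y+e'')$ with $\|e''\|_\infty\le2\epsilon\le1/n$. Monotonicity of the profile now gives

$$F'\le\Phi_{h'}(\tilde\alpha\tau\theta,y)+\rho\le\Phi_{h'}(\tau\theta,y)+\rho\le F+2\rho.\tag{9}$$

Substituting (8) and (9) into (5), we obtain

$$X^t\le\frac1k+4\rho-\frac12\big(\operatorname{sep}(h',h)-2^{-k}\big).$$

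As $n\to\infty$, we have $k\to\infty$ and $\rho\to0$. The claim follows from Lemma 3.3. ∎

### C.2 Proof of Theorem 4.2

**Values in the lock.** Write $g=\zeta X^\pi$, $\bar p_i=\pi(1\mid\bar x_i)$ and $U_i=V^\pi(x_i)-V^\pi(\bar x_i)$. Then $U_{n+1}=n$, and

$$Q^\pi_{x_i}=Q^\pi_{\bar x_i}+\gamma^2U_{i+1}\iota,\qquad U_i=p_i(g+\gamma^2U_{i+1})-\bar p_ig.\tag{10}$$

In (C2) and (C3), we have $p_i=\bar p_i$. Given level $i$, the state is on track with probability $\prod_{l<i}p_l$. The population critic at that level is therefore

$$\text{const}+\Big(g+n\gamma^{2(n-i+1)}\prod_{l\ne i}p_l\Big)\iota.\tag{11}$$

At the test states, the population critic is exact. The policy at the goal and at the sink is irrelevant.

**Sampling error.** There are at most $3n|\mathcal A|$ relevant pairs of a cell and an action. Each has $v^t$-mass at least $1/(32|\mathcal A|n^2)$.

By Chernoff's inequality, each pair receives at least $n^{11}$ samples, except with probability $e^{-n^{11}/4}$. By Hoeffding's inequality, its sample mean is then within $n^{-4}$ of the population critic, except with probability $2e^{-2n}$. For large $n$, a union bound over all pairs and $2^n$ iterations gives failure probability at most $2^{-n}$.

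We may thus treat (C2) and (C3) together, allowing errors of size $n^{-4}$.

**Part (a).** Lemma 4.1 gives $g^1\ge\zeta/(2k)\ge1/(16n^3)$. In (C2) and (C3), equation (11) shows that action 1 leads in $q^1$ by at least $n^{-4}$ at every level, once $n\ge48$.

In (C1), equation (10) gives $U_i^0\ge0$. The function $\tau\mapsto\Gamma_h(\tau\iota)(1)$ is non-decreasing on $\mathbb R$, so $p^1_i\ge\bar p_i^1$. Since $g^1>0$, backward induction in (10) gives $U^1_i\ge0$. Action 1 again leads by at least $n^{-4}$.

Apply the second inequality in (2) with an interior $p$ close to $\iota$. The divergence $\mathcal D_h(p,\pi^1_s)$ is bounded, because $\pi^1_s$ lies in the image of a compact set under $\Gamma_h$. For all sufficiently large $\eta_1$, we obtain $\pi^2(1\mid x_i)\ge1-n^{-2}$ at every level. Part (a) follows from (3).

**Part (b) in (C2) and (C3).** Lemma 4.1 gives

$$g^t\le-\operatorname{sep}(h',h)/(32n^2).\tag{12}$$

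We show by induction that $p_i^t\le3/4$ at every level. This holds at $t=0$. Suppose it holds up to time $t$. By (11) and (12), for large $n$, every critic so far at level $i$ has the form

$$\text{const}-g'\iota+e,\qquad g'\ge8n^{-4},\quad\|e\|_\infty\le n^{-4}.$$

If $h'$ is separable, action 1 always has the smallest critic value. By (7), it keeps the smallest probability, so $p_i^{t+1}\le1/2$.

If $h'$ is steep, Lemma 3.2 gives $\pi^{t+1}_{x_i}=\Gamma_{h'}(\tau(-g'\iota+e))$ for some $\tau>0$. Here $g'$ and $e$ are weighted averages and obey the same bounds. Therefore

$$0\le\langle-g'\iota+e,\pi^{t+1}_{x_i}-u\rangle\le-g'\big(p_i^{t+1}-1/|\mathcal A|\big)+2n^{-4},$$

which gives $p_i^{t+1}\le3/4$.

The value bound now follows from (3). For the approximation error, compare the population critic with the function that equals $Q^t_{\bar x_i}$ at both states of level $i$ and is exact elsewhere. This gives

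$$\|q^t-Q^t\|^2_{L_2(v^t)}\le\sum_{i\le n}\frac1n\Big(\prod_{l<i}p_l\Big)\Big(n\prod_{l>i}p_l\Big)^2\le n^2(3/4)^{n-1}.$$

**Part (b) in (C1).** By (2), (5) and (12), we have $\bar p^t_i\le1/2$ for all $i$ and $t$. Whenever also $p_i\le1/2$, equation (10) implies

$$\big(U_i-|g|/2\big)_+\le\tfrac12\big(U_{i+1}-|g|/2\big)_+.\tag{13}$$

Let $\ell=\lceil4\log_2n\rceil$. We claim that $p^t_i\le1/2$ for all $i\le n-t\ell$. This holds at $t=0$.

Assume it holds at time $t$, and let $i\le n-(t+1)\ell$. Apply (13) at levels $i+1,\dots,i+\ell$, and use $U_{i+\ell+1}\le n$. For large $n$, equation (12) gives

$$U^t_{i+1}\le|g^t|/2+n^{-3}<|g^t|.$$

By (10), $Q^t_{x_i}$ is a constant plus a negative multiple of $\iota$. So (2) gives $p_i^{t+1}\le p_i^t$, which proves the claim.

If $t\le n/(5\log_2n)$ and $n$ is large, at least $\ell$ levels have $p_i^t\le1/2$. The bound follows from (3). ∎

### C.3 Proof of Corollary 4.3

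Take the disjoint union of the MDPs $\mathcal M_n(h_i)$, and start in component $i$ with probability $\varpi_i$. The regression separates across components.

By Theorem 4.2, the map $h_i$ can come within 2 of optimal in its own component. It earns at most 2 in every other component, whatever its step-sizes. By (3), each component has optimal value $\frac n2\gamma^{2n}+O(1)$. Letting $n\to\infty$ proves the claim. ∎

## D Deferred proofs from Section 4.2

### D.1 AMPO follows the regularization path

The function $G_h$ is monotone and commutes with adding constants. For $\beta\ge0$, the operator

$$(\mathcal T_\beta W)(s)=G_h\big((\beta r+\gamma PW)_s\big)$$

is therefore a $\gamma$-contraction. Let $W_\beta$ be its fixed point, and put $z_\beta=\beta r+\gamma PW_\beta$.

**Lemma D.1.** *Let $h$ be steep, and run (C1) with constant step-size $\eta$. Then $\pi^t_s=\Gamma_h(z^t_s)$, where $\|z^t-z_{t\eta}\|_\infty\le\eta H^2$ for every $t$.*

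*Proof.* Put $W^t=\eta\sum_{l<t}V^l$. By Lemma 3.2, we may take

$$z^t=\eta\sum_{l<t}Q^l=t\eta r+\gamma PW^t.$$

By (2) and the policy improvement theorem, $Q^{l+1}\ge Q^l$. Convexity of $G_h$ then gives

$$\eta V^l(s)\le G_h(z_s^{l+1})-G_h(z^l_s)\le\eta\langle Q^l_s,\pi_s^{l+1}\rangle\le\eta V^{l+1}(s).$$

Summing over $l<t$ yields $0\le\mathcal T_{t\eta}W^t-W^t\le\eta H$. By contraction, $\|W^t-W_{t\eta}\|_\infty\le\eta H^2$, and the claim follows. ∎

### D.2 Proof of Theorem 4.4

**The mirror map.** Since $\nu$ has a positive density, $G_\nu$ is differentiable and is strictly convex modulo constant vectors. Its gradient is the law of $\operatorname{argmax}_a(z_a+\xi_a)$.

The conjugate of a Legendre function is Legendre [12, Theorem 26.5]. The domain of $h_\nu$ is the simplex, because $G_\nu(z)-\max_a z_a$ is bounded. Hence $h_\nu$ is steep. Exchangeability gives $\nabla G_\nu(0)=u$, and so $G_{h_\nu}=G_\nu$.

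**The law of the solution.** Up to an additive constant, the informed agent's Bellman equation is $W=\mathcal T_1W$. It therefore acts with probabilities $\Gamma_{h_\nu}(z_{1,s})$.

Let $p$ be the law of $w$, and let $\hat p$ be the law of the action sequence under $\pi^T$. Lemma D.1 and a step-by-step coupling give

$$\operatorname{TV}(p,\hat p)\le n\Lambda H^2/(2T)\le\delta/6.$$

Thus $\hat p(w)\ge p(w)/2$, except with probability $\delta/3$. By Markov's inequality, $N\le3/(\delta\hat p(w))$, except with probability $\delta/3$.

**The competitor.** Condition on its internal randomness. Until it succeeds, it tries a fixed list of sequences, so distinct solutions have distinct finite values of $N'$. Put $K=3(1+n\ln|\mathcal A|)/\delta$. Then

$$\Pr\big(N'p(w)\le1/K\big)\le\sum_{j\le|\mathcal A|^n}\frac1{Kj}\le\frac\delta3.$$

Outside the three exceptional events, $N\le6/(\delta p(w))\le6KN'/\delta$. ∎

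### D.3 Proof of Proposition 4.5

In a stagewise task, the vector $z_1$ at step $i$ equals $r_i$ plus a constant. Hence the pairs $(r_i,w_i)$ are i.i.d., with $w_i\sim\Gamma_\nu(r_i)$.

These pairs take finitely many values, each with positive probability. Almost surely, the ratio of each empirical frequency to its probability tends to one. The losses $-\ln\Gamma_h(\tau r_i)(w_i)$ are non-negative. Their empirical mean is therefore within a factor $1+o(1)$ of their expectation, uniformly in $\tau$. Taking the infimum and splitting the cross-entropy gives the limit.

The expected divergence is lower semicontinuous in $\tau$. It tends to infinity as $\tau\to\infty$, because non-maximal actions lose all their mass. Its infimum is thus attained, which proves the last statement. ∎

### D.4 Proof of Theorem 4.6

*Part 1.* Let $m$ be the number of steps at which $w_i$ does not maximize $r_i$. The response of a permutation-invariant map preserves the order of the actions. It gives probability at most $1/2$ to $w_i$ at each of these steps, so $N^\star\ge2^m$.

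For the log-barrier,

$$\Gamma_h(\tau y)(a)=\frac1{\lambda+\tau(\max_b y_b-y_a)}\quad\text{for some }\lambda\in[1,|\mathcal A|].$$

Take $\tau=2|\mathcal A|n^2$. The best action then has probability at least $1-1/(2n)$, and every action has probability at least $1/(3|\mathcal A|n^2)$. Hence

$$N_h\le2(3|\mathcal A|n^2)^m,\tag{14}$$

which proves the claim.

*Part 2.* Let $m=\lfloor\log_2n\rfloor$, and choose $\epsilon\in(0,1/2]$ with $\rho_h(\epsilon)\le1/n$. Use $m$ steps with $r_i=(1-\epsilon)\iota$ and $w_i=2$. Use $n-m$ steps with $r_i=\iota$ and $w_i=1$.

For any $\tau$, put $x=1-\Gamma_h(\tau\iota)(1)$. For large $n$, the success probability is at most

$$(1-x)^{n-m}(x+1/n)^m\le e^{-xn/2}(x+1/n)^m\le(2m/n)^m.$$

Thus $N_h\ge n^{(1-o(1))\log_2n}$.

To bound $N^\star$, take separable maps whose functions $\psi$ converge uniformly to $x\mapsto(x-1/|\mathcal A|)_+$. The limiting objective $\tau p_1-\operatorname{TV}(p,u)$ has the unique maximizer $u$ for $0\le\tau<1$, and the unique maximizer $\iota$ for $\tau>1$. The responses converge to these maximizers.

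Choose $\tau$ with $(1-\epsilon)\tau<1<\tau$. The success probability then tends to $|\mathcal A|^{-m}$, so $N^\star\le n^{\log_2|\mathcal A|}$.

*Part 3.* Use one step with $r_i=\iota$ and $w_i=2$, and $n-1$ steps with $r_i=\iota/n$ and $w_i=1$. By (14), $N^\star\le6|\mathcal A|n^2$.

The softmax succeeds with probability at most $e^{-\tau}(1+e^{-\tau/n})^{-(n-1)}$. If $\tau\ge n$, the first factor is at most $e^{-n}$. If $\tau\le n$, the second is at most $(1+1/e)^{-(n-1)}$. The bound follows in both cases. ∎
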